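# An approximation scheme for facility location with any number of levels in doubling metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the location model in which every customer is attached to an open facility of level one, every open facility below the last level is attached to an open facility of the next level, and each attachment is paid once. For nonnegative opening costs and distances of bounded doubling dimension, we give a randomized polynomial time approximation scheme in which the number of levels is part of the input. In the same metrics this gives randomized approximation schemes for spanning and Steiner trees of bounded depth or diameter, with the bound given in the input and respected exactly. On tree metrics, in contrast, the location problem with an unbounded number of levels is APX-hard.

**Keywords.** Multi-level facility location, bounded depth Steiner tree, doubling metric, approximation scheme.

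**Mathematics Subject Classification.** 68W25, 90B80, 90C27.

## 1. Introduction

In a hierarchical distribution network, customers are linked to depots, depots to larger warehouses, and so on. Each facility and each link has a fixed cost. Baïou and Barahona [6] investigated the polytope of the two level version, and obtained a polynomially solvable case by restricting the cycles of the underlying graph. Here we allow any number of levels and all links between consecutive levels, and we assume that the link costs are distances in a space of low dimension, such as the plane. We show that the optimum can then be approximated to any fixed accuracy in polynomial time. This model differs from that of [1], where a link is paid for every customer routed through it.

For metric costs, Kantor and Peleg [14] obtained a ratio that grows exponentially with the number $k$ of levels. For $k=1$ the metric problem is APX-hard [12], but there are approximation schemes in the plane [5] and in doubling metrics [11]. Another much studied special case asks for a shortest spanning or Steiner tree of depth at most $k$. For spanning trees, a ratio $O(\log n)$ in general metrics appears in [3], and Laue and Matijević [16] gave a scheme for the plane whose running time has $k$ in the exponent. For doubling metrics and fixed $k$, Böhm et al. [8] find a nearly optimal tree in quasi-polynomial time, exceeding the depth bound by one. We know of no earlier polynomial time scheme with $k$ in the input, even for spanning trees in the plane.

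To state the results, let $G=(V,A)$, where $V$ is the disjoint union of nonempty sets $V_0,\dots,V_k$ and $A=\bigcup_{i=1}^k V_{i-1}\times V_i$. Put $n=|V|$. The nodes of $V_0$ are *customers* and the others are *facilities*. A node $v\in V_i$ has *level* $\ell(v)=i$ and opening cost $f(v)\ge 0$, with $f=0$ on $V_0$. Every node is located at a point of a finite metric space $(X,d)$, and several nodes may share a point. The *multi-level facility location problem* is

$$\min \sum_{(u,v)\in A} d(u,v)\,x(u,v)+\sum_{v\in V}f(v)\,y(v)$$

$$\sum_{v:\,(u,v)\in A}x(u,v)=y(u),\quad \forall u\in V\setminus V_k, \tag{1.1}$$

$$x(u,v)\le y(v),\quad \forall (u,v)\in A, \tag{1.2}$$

$$y(u)=1,\quad \forall u\in V_0, \tag{1.3}$$

$$x\in\{0,1\}^A,\quad y\in\{0,1\}^V. \tag{1.4}$$

Its optimal value is denoted by $\mathrm{OPT}$. The metric has *doubling dimension* at most $\kappa$ if every ball is covered by $2^\kappa$ balls of half its radius. Finite subsets of a normed space of fixed dimension have this property for a fixed $\kappa$.

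**Theorem 1.1.** *Fix $\kappa$ and $0<\varepsilon<1$. There is a randomized polynomial time algorithm that, given an instance of (1.1)–(1.4) with any number of levels, nonnegative opening costs and doubling dimension at most $\kappa$, returns a solution whose cost is at most $(1+\varepsilon)\mathrm{OPT}$ with probability at least $1/2$.*

For fixed $\kappa$ the degree of the polynomial is $2^{O(1/\varepsilon)}$. It does not depend on $k$.

**Corollary 1.2.** *In finite metrics of fixed doubling dimension there are randomized polynomial time approximation schemes for the shortest spanning tree and the shortest Steiner tree of depth at most $k$ from a given root, or of diameter at most $k$. Depth and diameter count edges, and $k$ is part of the input.*

The one level problem is polynomially solvable on trees [15], so one might expect trees to be easy here as well. They are not.

**Theorem 1.3.** *When $k$ is part of the input, problem (1.1)–(1.4) is APX-hard, even if $f=0$ and $d$ is the metric of a tree of depth two with edges of unit length.*

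The dynamic programs of [8, 16] record information about every level on the boundary of a region. Our main step is to prove that a constant number of facilities, over all levels together, is enough.

Several ingredients come from earlier work. Dynamic programming over a random hierarchical partition is due to Arora [4] and, in doubling metrics, to Talwar [17]. Separating dense from sparse regions, and trying several random radii for each ball, are ideas of Bartal, Gottlieb and Krauthgamer [7]; see [10] for Steiner problems. Paying for extra facilities where the partition cuts badly appears in [11]. We also use shifting in the sense of [13], and a decomposition of a tree into paths like that of [9].

Section 2 contains notation and elementary facts. In Section 3 we make an optimal solution sparse, and in Section 4 we decompose it along a random partition. Section 5 gives the algorithm, and Section 6 deals with tree metrics.

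## 2. Preliminaries

Constants hidden by $O(\cdot)$ depend only on $\kappa$. A *scale* is a number $2^j$ with $j\in\mathbb Z$. We assume that $\varepsilon\le 1/16$ is a scale, and put
$$m=1/\varepsilon,\qquad \delta=\varepsilon^2/8 .$$
It is enough to obtain the ratio $1+O(\varepsilon)$. A quantity is called *bounded* if it is at most $2^{O(1/\varepsilon)}$.

We discard the points that carry no node, and in geometric statements we identify a node with its point. The closed ball with center $x$ and radius $r$ is $B(x,r)$. For $t\ge1$, a ball of radius $ts$ contains $O(t^\kappa)$ points at pairwise distances greater than $s$, and hence is covered by $O(t^\kappa)$ balls of radius $s$. This property passes to subspaces, and it is our only use of the dimension.

### 2.1. Forests

The *cost* of a directed path of $G$ is its length plus the opening costs of its inner nodes. For $\ell(v)<\ell(u)$, let $c(v,u)$ be the least cost of a path from $v$ to $u$. Put $g(v)=0$ for $v\in V_k$, and $g(v)=\min_{u\in V_k}(c(v,u)+f(u))$ otherwise.

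A *forest* is a set $S$ with $V_0\subseteq S\subseteq V$, in which each member $v$ is a *root* or has a *parent* $\pi(v)\in S$ of higher level. The pairs $(v,\pi(v))$ are its arcs. The cost of a root $v$ is $f(v)+g(v)$, the cost of any other member is $f(v)+c(v,\pi(v))$, and the cost of the forest is the sum of these costs.

Every solution of (1.1)–(1.4) is a forest of the same cost. Conversely, a forest gives a solution of no greater cost: open the nodes of the paths that define $c$ and $g$, and keep one outgoing arc at each open node below level $k$. This remains true if the forest contains several *copies* of a node, each paid separately. Copies will be used from Section 4.2 on.

A forest is *reduced* if each of its facilities has at least two children. To reduce a forest, first *prune* it by repeatedly deleting childless facilities. Then bypass each facility with one child, letting the child take over its parent or become a root. Neither operation increases the cost.

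Let $U=\max_{v\in V_0}g(v)$, so that $U\le\mathrm{OPT}\le nU$. The case $U=0$ is trivial. An optimal solution uses no arc longer than $nU$. Thus, if the graph joining nodes at distance at most $nU$ is disconnected, we treat its components with customers separately, and repeat this step in each of them. Independent repetitions of the algorithm make it likely to succeed on all the resulting instances at once. After multiplying all costs by a common factor, we may therefore assume that
$$2^m n\le \mathrm{OPT}\le 2^m n^2,\qquad \operatorname{diam}X\le 2^m n^3. \tag{2.1}$$

### 2.2. Ages

For a facility $u$, let $a(u)=\min_{z\in V_0}c(z,u)$. Its *age* $\alpha(u)$ is the least scale that is at least $\max\{a(u),2^m\}$. Customers have age $1$. A facility of small age can be reached cheaply from every lower level.

**Lemma 2.1.** *If $\ell(v)=\ell(v')<\ell(u)$, then*
$$d(v,u)\le c(v,u)\le d(v,u)+2\alpha(u),\qquad c(v,u)\le d(v,v')+c(v',u).$$

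*Proof.* The lower bound is the triangle inequality. For the first upper bound, take a path of cost $a(u)$ from a customer to $u$, and let $w$ be its node of level $\ell(v)+1$. Then $d(v,w)\le d(v,u)+a(u)$, and continuing along the path costs at most $a(u)$. For the last inequality, replace the first node of a cheapest path from $v'$ to $u$ by $v$. □

**Lemma 2.2.** *In a reduced forest $S$, the sums $\sum_{v\in S}\alpha(v)$ and $\sum_{v\text{ not a root}}\alpha(\pi(v))$ are $O(\operatorname{cost}(S))$.*

*Proof.* Let $n_u\ge2$ be the number of children of a facility $u$. Partition the arcs into paths starting at customers, by letting exactly one path continue through each facility that is not a root. At least $n_u-1$ paths end at $u$. Each of them costs at least $a(u)$, counting the opening costs of its inner nodes, and no two paths share an inner node. Hence $\sum_u(n_u-1)a(u)\le\operatorname{cost}(S)$. Now use $n_u\le 2(n_u-1)$, $\alpha(u)\le 2a(u)+2^m$ and (2.1). □

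Let $T$ be a set of non-root members of a forest, and let $t$ be a member whose level is at least that of every member of $T$. *Merging $T$ at $t$* is the following operation. The members of $T$ of level less than $\ell(t)$ receive the parent $t$. Among the other members of $T$, if any, choose $v^*$ minimizing $c(v^*,\pi(v^*))$, and give all of them the *common parent* $\pi(v^*)$.

**Lemma 2.3.** *If $T\cup\{t\}$ has diameter at most $D$ and $\alpha(t)\le D$, merging increases the cost of each member of $T$ by at most $3D$.*

*Proof.* By Lemma 2.1, in the first case $c(v,t)\le3D$, and in the second $c(v,\pi(v^*))\le D+c(v^*,\pi(v^*))\le D+c(v,\pi(v))$. □

### 2.3. Blocks and ranks

Put $N_{1/2}=X$. For $s=1,2,4,\dots$, let $N_s$ be a maximal subset of $N_{s/2}$ with pairwise distances greater than $s$, and map each point of $N_{s/2}$ to a nearest point of $N_s$. Composing these maps sends each point of $X$ to a point of $N_s$ at distance less than $2s$. The points with the same image form an *$s$-block*. It has diameter at most $4s$ and is contained in a $2s$-block. We fix $\lambda=O(1)$ such that every ball of radius $15s$ contains at most $\lambda$ points of $N_s$ and meets at most $\lambda$ $s$-blocks.

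Fix a total order on $V$ that refines the order of the levels; "highest" refers to this order. Let $S$ be a forest, $u\in S$, and $s$ a scale. If $\alpha(u)>s$, put $t_s(u)=u$. Otherwise let $t_s(u)$ be the highest node of $S$ of age at most $s$ in the $s$-block of $u$. Since blocks are nested, $t_s(u)=u$ implies $t_{s'}(u)=u$ for all $s'\le s$. The *rank* of $u$ is
$$\rho(u)=\sup\{s: t_s(u)=u\}\ \ge\ \alpha(u)/2 ,$$
possibly infinite.

**Lemma 2.4.** *The node $t=t_s(u)$ satisfies $\ell(t)\ge\ell(u)$, $d(u,t)\le4s$, $\alpha(t)\le\max\{\alpha(u),s\}$ and $\rho(t)\ge\max\{\rho(u),s\}$. Moreover $c(v,t)\le c(v,u)+6s$ whenever $\ell(v)<\ell(u)$.*

*Proof.* This is clear if $t=u$. Otherwise $\rho(u)<s$, $\alpha(t)\le s$, $t_s(t)=t$, and $t$ is higher than $u$ and in the same $s$-block. Lemma 2.1 gives $c(v,t)\le d(v,u)+4s+2s$. □

## 3. Sparse forests

The constructions of this section and the next start from an optimal solution. They are used only in the analysis.

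### 3.1. Facilities of equal age

**Theorem 3.1.** *There is a reduced forest of cost $(1+O(\varepsilon))\mathrm{OPT}$, with all ages at most $2\,\mathrm{OPT}$, such that for every scale $s$, every ball of radius $s$ contains a bounded number of its facilities of age $s$.*

*Proof.* Take a reduced forest of cost $\mathrm{OPT}$. Its ages are at most $2\,\mathrm{OPT}$, and we shall not add nodes to it. Let $h(v)$ be the sum of the distances $d$ along the arcs from $v$ to its root.

Choose $\theta\in\{0,\dots,m-1\}$ uniformly, and define *thresholds* $\tau_i=2^{\theta+im}$ for $i\in\mathbb Z$. A node $u$ is in *band* $i$ if $\tau_i<\alpha(u)\le\tau_{i+1}$. If band $i$ contains a facility, then $\tau_i\ge1$. Put $W_i=\tau_{i+1}/\varepsilon$, and partition the real line into intervals of length $W_i$ with a uniformly random offset. An arc $(v,u)$ with $u$ in band $i$ is *broken* if $h(v)$ and $h(u)$ lie in different intervals of this partition. Given $\theta$, this has probability at most $d(v,u)/W_i$.

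We classify the original arcs $(v,u)$, where $i$ denotes the band of $u$, and modify them as follows.

- If the arc is broken, or $\alpha(v)>\tau_{i+1}$, give $v$ the parent $t_{\tau_{i+1}}(u)$.
- If the arc is not broken and $\alpha(v)\le\tau_i$, call it *rising*. Group the rising arcs by $i$ and by the $\tau_i$-block of $v$. Merge the tails of each group at $t_{\tau_i}(v)$, which is the same node for the whole group.
- The remaining arcs are *inner* and are not changed. They are unbroken and join two facilities of the same band.

For any scale $s$, the largest threshold smaller than $s$ has expectation at most $s/m=\varepsilon s$. By Lemmas 2.3 and 2.4, the expected increase in the cost of $v$ is at most $6\varepsilon d(v,u)+6\varepsilon\alpha(v)+12\varepsilon\alpha(u)$. By Lemma 2.2 the total is $O(\varepsilon)\mathrm{OPT}$. Fix an outcome that meets this bound, and prune the forest.

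Call a facility an *entry* if it is now the head of an arc that is not inner. An entry of band $i$ is of one of two kinds.

- It equals $t_\tau(w)$ for some node $w$ and some threshold $\tau\ge\alpha(w)$. Its age is then at most $\tau$, so $\tau\ge\tau_{i+1}$ and its rank is at least $\tau_{i+1}$. Each $\tau_{i+1}$-block contains at most one such node of band $i$.
- It is the common parent of a group of rising arcs with index $i$. There is at most one for each $\tau_i$-block, and it lies within distance $W_i$ of that block, because rising arcs are unbroken.

Since $W_i/\tau_i=2^m/\varepsilon$, a ball of radius $2W_i$ contains a bounded number of entries of band $i$.

Now let $\tau_i<s\le\tau_{i+1}$, and let $Z$ be the set of facilities of age $s$ in a ball $B(x,s)$ that have at least two children. Let $Z^+$ consist of $Z$ and its descendants along inner arcs. The values of $h$ on a path of inner arcs lie in one interval, so $Z^+\subseteq B(x,2W_i)$. A node of $Z^+$ that is not an entry has at least one child, and all its children are joined to it by inner arcs. Thus, in the forest formed by the inner arcs on $Z^+$, every leaf is an entry, and every node of $Z$ is an entry or has at least two children. Hence $|Z|$ is at most twice the number of entries in $Z^+$. Bypassing the facilities with one child completes the proof. □

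From now on $S$ is the forest of Theorem 3.1, and $\pi$, $t_s$ and $\rho$ refer to it. Until the end of Section 4, "facility" means a facility of $S$. A facility $u$ is *small at $s$* if $\rho(u)<\delta s$. It is then small at all larger scales.

**Lemma 3.2.** *A ball of radius $10s/\varepsilon$ contains a bounded number of facilities that have age at most $s/\varepsilon$ and are not small at $s$.*

*Proof.* Those of age at most $\delta s$ lie in distinct $\delta s$-blocks. The others have $O(\log m)$ different ages. For each such age $s'$, cover the ball by $m^{O(1)}$ balls of radius $s'$ and apply Theorem 3.1. □

### 3.2. Reach and horizon

We give each facility two numbers. Its *reach* will limit the distance from which it is used. Its *horizon* will be the largest scale at which it is shared; different regions of that scale will pay for it separately.

For $v\in S$ not a root, put
$$e(v)=d(v,\pi(v))+\alpha(v)+\alpha(\pi(v)).$$
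By Lemma 2.2, $\sum_v e(v)=O(\mathrm{OPT})$. Let $s$ be the least scale with $s\ge\varepsilon e(v)$, and define the *first target* $p(v)=t_s(\pi(v))$. Lemma 2.4 gives
$$c(v,p(v))\le c(v,\pi(v))+12\varepsilon e(v), \tag{3.1}$$
$$d(v,p(v))+\alpha(v)+\alpha(p(v))\le 2e(v),\qquad \rho(p(v))\ge\varepsilon e(v). \tag{3.2}$$

Initially, the reach $r(u)$ of a facility $u$ is the maximum of $\alpha(u)$ and of the numbers $4e(v)$ with $p(v)=u$. Let $L=\lceil\log_2(2^{m+1}n^3)\rceil$, so that all ages in $S$ and all distances are at most $2^L$. Let $q\ge1$ be a bounded number, to be fixed in the next proof.

For $s=1,2,\dots,2^L$ in increasing order, and for each $s$-block, let $Z$ be the set of facilities in the block that are small at $s$ and have no horizon yet. If $\sum_{u\in Z}r(u)>qs$, call $Z$ *dense*, and do the following for every $u\in Z$.

- Give $u$ the horizon $\sigma(u)=s$.
- If $u$ is not a root, define its *second target* $p'(u)=t_{4\delta s}(p(u))$. Raise $r(p'(u))$ to $r(u)+d(u,p'(u))$ if it is smaller than this number.

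At the end, the remaining facilities receive the horizon $2^{L+1}$. A second target defined at scale $s$ has rank at least $4\delta s$. Therefore the reach of a facility does not change at any scale at which it is small.

**Lemma 3.3.** *For a suitable bounded $q$, the final reaches have the following properties.*

(i) *If $u$ is small at $s$, then $r(u)\le\varepsilon s$. In particular, $r(u)\le\varepsilon\sigma(u)$ if $\sigma(u)\le2^L$.*

(ii) *For $1\le s\le2^L$, the facilities of an $s$-block that are small at $s$ and have horizon greater than $s$ have total reach at most $qs$.*

(iii) *$\sum_u r(u)=O(\mathrm{OPT})$.*

*Proof.* For (i) it is enough to maintain $r\le 8\rho/\varepsilon$. This holds initially, by (3.2) and $\alpha\le2\rho$. Suppose that $u$ raises the reach of $w=p'(u)$ at scale $s$. We have $\rho(w)\ge\max\{4\delta s,\varepsilon e(u)\}$, and the new reach is at most
$$8\delta s/\varepsilon+2e(u)+16\delta s\le(2/\varepsilon+2/\varepsilon+4)\rho(w)\le8\rho(w)/\varepsilon .$$
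Property (ii) follows from the construction.

For (iii), consider a dense set $Z$ at scale $s$ and a non-root $u\in Z$. If $e(u)\ge s$, then $\rho(p(u))\ge\varepsilon s\ge4\delta s$, so $p'(u)=p(u)$. Also $r(u)+d(u,p(u))\le 3e(u)$, so $u$ raises nothing. If $e(u)<s$, then $p'(u)$ lies within $3s$ of $u$, has age at most $2s$, and is not small at $s$. By Lemma 3.2, $Z$ has a bounded number of such targets, with a bound independent of $q$. Their reaches are raised to at most $4s$.

We can thus choose $q$ so that $Z$ increases the total reach by at most $qs/2<\frac12\sum_{u\in Z}r(u)$. The dense sets are disjoint, and their reaches are already final. Hence the final total is at most twice the initial total, which is $O(\mathrm{OPT})$ by Lemma 2.2. □

## 4. On the decomposition of a sparse forest

### 4.1. The partition

For $s=2^L,\dots,2,1$ in decreasing order, and for $z\in N_s$ in a fixed order, we choose a radius $R\in[2s,3s]$. We call $B(z,R)$ a *ball of scale $s$*. The balls of each scale cover $X$. Two points are in the same *cell of scale $s$* if, for every scale $s'$ with $s\le s'\le2^L$, the first ball of scale $s'$ containing them is the same. The only cell of scale $2^{L+1}$ is $X$. A cell of scale $s$ has diameter at most $6s$, and for $s>1$ it is the union of at most $\lambda$ cells of scale $s/2$.

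A ball $B(z,R)$ of scale $s$ *cuts* a facility $u$ if $|d(z,u)-R|\le r(u)$. This holds whenever the ball contains exactly one of two points of $B(u,r(u))$. The ball *marks* $u$ if it cuts $u$, $u$ is small at $s$, and $\sigma(u)>s$.

Choose $0<\eta\le1$, with $1/\eta$ bounded, so that
$$M_0:=8\lambda^2q\,\bigl(2+\log_2(9/\eta)\bigr)\le\frac1{8\eta}.$$
The radius $R$ is *admissible* if

- (A1) the ball marks at most $8\lambda q$ facilities, and
- (A2) $|d(z,u)-R|>\eta s$ for every facility $u$ that is small at $s$ and is marked by a ball of larger scale.

Condition (A2) prevents marks from many different scales from accumulating in one place.

**Lemma 4.1.** *Suppose that the radii chosen so far are admissible. Then for all $x$ and $s$, the ball $B(x,4s)$ contains at most $M_0$ facilities that are small at $s$ and marked by a ball of scale at least $s$.*

*Proof.* Among these facilities, let $u_0$ be one marked at the largest scale, say $s_0$. Suppose that one of them, $u$, is marked by a ball $B(z,R)$ of scale $s'$ with $s\le s'<s_0$. Then
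$$|d(z,u_0)-R|\le d(u_0,u)+r(u)\le9s.$$
As $u_0$ is small at $s'$, (A2) gives $s'<9s/\eta$. So at most $2+\log_2(9/\eta)$ scales occur, including $s_0$. At each such scale $s'$, the balls concerned have centers within $8s'$ of $x$. There are at most $\lambda$ of them, and (A1) applies to each. □

**Lemma 4.2.** *Under the same assumption, a uniform radius in $[2s,3s]$ is admissible for the next ball with probability at least $1/2$.*

*Proof.* Both conditions concern only facilities in $B(z,4s)$. A facility $u$ is cut with probability at most $2r(u)/s$. By Lemma 3.3(ii), the expected number of facilities marked is at most $2\lambda q$, so (A1) fails with probability at most $1/4$. By Lemma 4.1, (A2) fails with probability at most $2\eta M_0\le1/4$. □

For each ball we draw an independent sequence of uniform *candidate* radii, and use the first admissible candidate. Given the earlier choices, this radius is uniform on a set of measure at least $s/2$. Hence, for a ball of scale $s$,
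$$\Pr[\text{the ball cuts }u\mid\text{earlier choices}]\le 4r(u)/s. \tag{4.1}$$

### 4.2. Copies

We now build a forest of copies. A facility $u$ has one copy for each cell $Q$ of scale $\sigma(u)$ that meets $B(u,r(u))$. The *anchor* of this copy is a point of $Q$ nearest to $u$. The copy with $u\in Q$ is the *main* copy, and the others are *extra*. A customer has only a main copy, anchored at its own point. A copy keeps the level, age, opening cost and location of its node; anchors play no role in costs.

Copies of roots are roots. Let $w$ be a copy of a non-root $v$, with anchor $x$. Put $u=p(v)$ if $w$ is main, and $u=p'(v)$ if $w$ is extra. In the second case $\sigma(v)\le 2^L$, so $p'(v)$ is defined. By (3.2) and the definition of the reaches,
$$\max\{d(x,u),\ d(x,v),\ \alpha(v)\}\le r(u). \tag{4.2}$$
In particular, $u$ has a copy for the cell of scale $\sigma(u)$ that contains $x$. That copy is the parent of $w$. The *span* of $w$ is $d(v,u)+\alpha(u)$.

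**Lemma 4.3.** *The expected cost of this forest is $(1+O(\varepsilon))\mathrm{OPT}$, and the expected sum of its spans is $O(\mathrm{OPT})$.*

*Proof.* The main copies satisfy these bounds, by (3.1) and (3.2).

Let $\sigma(u)\le2^L$, and let $N$ be the number of balls of scale at least $\sigma(u)$ that cut $u$. Then $u$ has at most $2^N$ copies. At each scale $s\ge\sigma(u)$ only the balls centered in $B(u,4s)$ can cut $u$, and there are at most $\lambda$ of them. By (4.1),
$$\mathbb E[2^N]\le\prod_{s\ge\sigma(u)}\bigl(1+4r(u)/s\bigr)^\lambda\le\exp\bigl(8\lambda r(u)/\sigma(u)\bigr).$$
Thus the expected number of extra copies of $u$ is $O(r(u)/\sigma(u))$, which is $O(\varepsilon)$ by Lemma 3.3(i).

By Lemma 2.4, the cost and the span of an extra copy exceed those of the main copy by at most $24\delta\sigma(u)$. So in either sum the extra copies contribute, in expectation, at most $O(\varepsilon)$ times the contribution of the main copies, plus $O(\delta)\sum_u r(u)$. Now apply Lemma 3.3(iii). □

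The *size* of a copy of $v$ with anchor $x$ is the least scale that is at least $\max\{\alpha(v),d(v,x)\}$. All sizes are at most $2^L$, and the copies of size $1$ are exactly the customers. A copy is *inside* a cell $C$ of scale $s$ if its anchor is in $C$ and its size is at most $s$. Otherwise it is *outside* $C$.

The copies inside $C$ have age at most $s$ and are located within $s$ of $C$, so they form a set of diameter at most $8s$. For any two cells, the sets of copies inside them are nested or disjoint.

A non-root copy is *loose at $s$* if its span exceeds $s/\varepsilon$. For a cell $C$ of scale $s$, let $\Gamma(C)$ be the set of facilities $u$ that have a copy $y$ such that

- $y$ is inside $C$ and has a child outside $C$, or
- $y$ is outside $C$ and has a child inside $C$ that is not loose at $s$.

**Lemma 4.4.** *$|\Gamma(C)|$ is bounded.*

*Proof.* Every $u\in\Gamma(C)$ has age at most $s/\varepsilon$ and lies within $s+s/\varepsilon$ of $C$. Lemma 3.2 bounds the number of those that are not small at $s$.

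Let $u$ be small at $s$, so that $r(u)\le s$. Let $y$ and its child $w$ be as in the definition. The copy $y$ has size at most $s$, and by (4.2) so does $w$. Hence exactly one of their anchors is in $C$. Both anchors lie in $B(u,r(u))$ and in the same cell of scale $\sigma(u)$. The largest scale $s'$ at which they are in different cells therefore satisfies $s\le s'<\sigma(u)$. Some ball of scale $s'$ contains exactly one of them, and this ball marks $u$. To count these facilities, cover $\Gamma(C)$ by a bounded number of balls of radius $4s$ and apply Lemma 4.1. □

### 4.3. Loose copies

Fix a total order on the copies that refines the order of the levels. Process the cells in decreasing order of scale, from $2^L$ to $1$. At a cell $C$ of scale $s$, take the copies inside $C$ that are loose at $s$, if any, and merge them at the highest copy inside $C$. Spans and the sets $\Gamma(C)$ keep the values they had before this process. Denote the resulting forest by $F$.

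For a cell $C$ of scale $s$ we define three sets of facilities, using the parents in $F$.

- $\mathrm{In}(C)$: those with a copy inside $C$ that has a child outside $C$.
- $\mathrm{Out}(C)$: those with a copy outside $C$ that has a child inside $C$.
- $\mathrm{New}(C)$: those with a copy inside $C$ of size exactly $s$.

**Theorem 4.5.** *The expected cost of $F$ is $(1+O(\varepsilon))\mathrm{OPT}$. There is a bounded number $M$ such that $\mathrm{In}(C)$, $\mathrm{Out}(C)$ and $\mathrm{New}(C)$ have at most $M$ elements each, for every cell $C$.*

*Proof.* A copy of span $b$ takes part in at most one merging at each scale $s<\varepsilon b$, and in none at other scales. By Lemma 2.3 each merging adds at most $24s$ to its cost, hence at most $48\varepsilon b$ in total. The bound on the cost follows from Lemma 4.3.

For the cell of scale $2^{L+1}$ the three sets are empty. Let $C$ have scale $s\le2^L$.

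First consider $\mathrm{Out}(C)$. Just after $C$ is processed, the copies inside $C$ that are not loose at $s$ still have their original parents. The loose ones have at most one parent outside $C$, namely the common parent. A later merging that affects a copy inside $C$ takes place in a subcell of $C$. The new parent is then inside $C$, or is already the parent of a copy inside $C$. Hence $|\mathrm{Out}(C)|\le|\Gamma(C)|+1$.

Next consider $\mathrm{In}(C)$. We claim that, throughout the process, a copy $y$ inside $C$ with a child outside $C$ either had such a child originally, or is the highest copy inside $C$. Suppose that the merging at a cell $C'$ gives $y$ a child $w$ outside $C$. Note that $w$ is inside $C'$.

- Suppose that $y$ is the highest copy inside $C'$. Then $y$ is inside both cells, while $w$ is inside $C'$ only. So every copy inside $C$ is inside $C'$, and $y$ is the highest copy inside $C$.
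- Suppose that $y$ is the common parent, taken from a copy $w^*$ inside $C'$. Its level exceeds that of every copy inside $C'$, so it is outside $C'$. Then neither of the two sets of inside copies contains the other, and they are disjoint. Thus $y$ already had the child $w^*$ outside $C$.

The claim follows by induction, and gives $|\mathrm{In}(C)|\le|\Gamma(C)|+1$.

Finally, a facility $u\in\mathrm{New}(C)$ has age at most $s$, lies within $s$ of $C$, and has $r(u)>s/2$. By Lemma 3.3(i) it is not small at $s$. Lemmas 3.2 and 4.4 now give the three bounds. □

## 5. The algorithm

### 5.1. A polynomial family of cells

The algorithm can draw the candidate radii, but it cannot tell which are admissible. It uses the fact that any one cell is determined by $O(\log n)$ bits of this information, with good probability. Only the sets $B(z,R)$ are needed, so drawing a radius amounts to choosing among at most $n$ sets.

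**Lemma 5.1.** *From the candidate radii one can compute in polynomial time families $\mathcal C_s$ of subsets of $X$, for $s=1,2,\dots,2^{L+1}$, such that with probability at least $3/4$ every cell of every scale $s$ belongs to $\mathcal C_s$.*

*Proof.* Put $\mathcal C_{2^{L+1}}=\{X\}$. For $x\in X$, let $\mathcal L(x)$ be the list of pairs $(z,s')$ with $1\le s'\le2^L$, $z\in N_{s'}$ and $d(x,z)\le9s'$. It has at most $\lambda(L+1)$ members. The cell of scale $s$ containing $x$ is a subset of $B(x,6s)$, and every ball of scale at least $s$ meeting $B(x,6s)$ is on this list. So the radii chosen for $\mathcal L(x)$ determine all the cells containing $x$.

The *index* of a ball is the position of its first admissible candidate. By Lemma 4.2, given the earlier choices, an index $i$ is geometric with success probability at least $1/2$, and so $\mathbb E[(4/3)^i]\le2$. Put $K=3\lceil\lambda(L+1)+\log_2(4n)\rceil$. By Markov's inequality, the indices on $\mathcal L(x)$ have sum greater than $K$ with probability at most
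$$2^{\lambda(L+1)}(3/4)^K\le\frac1{4n}.$$
With probability at least $3/4$ this happens for no $x$.

There are at most $2^K$ vectors of positive integers of a given length with sum at most $K$, and $2^K$ is polynomial in $n$. We draw $K$ candidates for each ball. For every $x$ and every such vector on $\mathcal L(x)$, we put the resulting cells containing $x$ in the families. □

### 5.2. Dynamic programming

For $Y,O\subseteq V$, define
$$\phi(Y\mid O)=\sum_{v\in Y}\Bigl(f(v)+\min\bigl(\{g(v)\}\cup\{c(v,u):u\in Y\cup O,\ \ell(u)>\ell(v)\}\bigr)\Bigr).$$
This is the cost of $Y$ when the nodes of $O$ are provided free. If $V_0\subseteq Y$, then $\phi(Y\mid\emptyset)$ is the cost of a forest.

The table has an entry for each $(s,C,I,O)$, where $C\in\mathcal C_s$ and $I,O\subseteq V$ have at most $M$ elements each. We fill it in increasing order of $s$.

- For $s=1$, the only set tried is the set of customers in $C$.
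- For $s>1$, we try every union of at most $\lambda$ sets stored at scale $s/2$ and at most $M$ further nodes.

Among the sets tried that contain $I$ and all customers in $C$, we store one that minimizes $\phi(\,\cdot\mid O)$. If there is none, the entry stays undefined. The output is the solution obtained from the entry $(2^{L+1},X,\emptyset,\emptyset)$, or an arbitrary feasible solution if that entry is undefined. The number of operations is polynomial in $n$, with bounded degree.

*Proof of Theorem 1.1.* The forest $F$ always costs at least $\mathrm{OPT}$. By Theorem 4.5 and Markov's inequality, it costs $(1+O(\varepsilon))\mathrm{OPT}$ with probability at least $3/4$. So, with probability at least $1/2$, both this bound and the conclusion of Lemma 5.1 hold. Assume that they do.

We show by induction on $s$ that, for every cell $C$ of scale $s$, the entry $(s,C,\mathrm{In}(C),\mathrm{Out}(C))$ contains a set $Y_C$ with
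$$\phi(Y_C\mid\mathrm{Out}(C))\le\text{the total cost in $F$ of the copies inside }C. \tag{5.1}$$
For $s=1$ the copies inside $C$ are its customers, $\mathrm{In}(C)$ is empty, and (5.1) is clear.

For $s>1$, let $C_1,\dots,C_j$ be the subcells of $C$ of scale $s/2$. The algorithm tries
$$Y=\mathrm{New}(C)\cup Y_{C_1}\cup\dots\cup Y_{C_j}.$$
This set contains the customers in $C$. It also contains $\mathrm{In}(C)$, since $\mathrm{In}(C)\subseteq\mathrm{New}(C)\cup\bigcup_i\mathrm{In}(C_i)$.

Let $w$ be a copy inside $C$ with parent $y$, and suppose that no $C_i$ has both inside it. Then $y$ is outside $C$, or is inside $C$ with size $s$, or is inside some $C_i$. Its node accordingly belongs to $\mathrm{Out}(C)$, $\mathrm{New}(C)$ or $\mathrm{In}(C_i)$. Hence $Y\cup\mathrm{Out}(C)$ contains every $\mathrm{Out}(C_i)$, and the nodes of the parents of all copies of size $s$ inside $C$. It follows that $\phi(Y\mid\mathrm{Out}(C))$ is at most $\sum_i\phi(Y_{C_i}\mid\mathrm{Out}(C_i))$ plus the cost of those copies. This proves (5.1).

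For the cell of scale $2^{L+1}$, (5.1) shows that the output costs no more than $F$. Dividing $\varepsilon$ by a constant that depends on $\kappa$ completes the proof. □

### 5.3. Trees of bounded depth or diameter

*Proof of Corollary 1.2.* We may assume that $1\le k\le|X|$. Put a customer at each terminal, a facility of each level $1,\dots,k-1$ at each point, and a single facility of level $k$ at the root. Set $f=0$.

Take an optimal tree of depth at most $k$, all of whose leaves are terminals. Represent a point of depth $j$ by its node of level $k-j$, and join each customer to the representative of its own point by arcs of length zero. This gives a solution whose cost is the length of the tree. Conversely, a solution projects to a graph on $X$ in which every terminal is within $k$ edges of the root. A breadth-first search tree of the component of the root, with its non-terminal leaves repeatedly deleted, is feasible and no longer. Thus Theorem 1.1 applies.

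A tree of diameter at most $2j$ has depth at most $j$ from some point, and we try all points as the root. A tree of diameter at most $2j+1$ with at least one edge has an edge $ab$ such that all its points are within $j$ edges of $\{a,b\}$. We try all pairs $a,b$, use $j$ levels with the last one located at $a$ and $b$, and add the edge $ab$ to a breadth-first search forest grown from $\{a,b\}$. The case $j=0$ is trivial. □

## 6. On tree metrics

*Proof of Theorem 1.3.* Minimum vertex cover is APX-hard in cubic graphs [2]. Let $H$ be a cubic graph with vertices $1,\dots,N$, edge set $E$, and minimum vertex cover of size $\tau$.

Build a tree with center $o$, a leaf $w$ adjacent to $o$, and, for each $e\in E$, a point $b_e$ adjacent to $o$ and to two new leaves. All edges have length one. Put $k=2N+1$ and $f=0$, and place the nodes as follows.

- Each leaf adjacent to $b_e$ has a customer and facilities of levels $1,\dots,k-1$.
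- The point $b_e$ has a facility of level $2i-1$ for each end $i$ of $e$.
- The center $o$ has facilities of levels $2,4,\dots,2N$.
- The leaf $w$ has facilities of levels $1,\dots,k$.

Let $Y$ be a vertex cover. For each $e$ choose an end $i\in Y$. The two customers of $e$ stay at their leaves up to level $2i-2$, move to $b_e$ at level $2i-1$, to $o$ at level $2i$, and then to $w$. The last move is shared by all edges that chose $i$, so the cost is at most $3|E|+|Y|$.

Conversely, take a solution of cost $z$, and replace each assignment by the directed path in the tree between its ends. There are $z$ unit steps in all. Call a step *central* if it leaves $o$. Let $Y$ be the set of $i$ such that some assignment whose tail has level $2i-1$ or $2i$ makes a central step. Let $n_e$ be the number of non-central steps on the three edges incident to $b_e$. Then $z\ge|Y|+\sum_e n_e$. Also $n_e\ge3$, since both customers of $e$ must reach $w$.

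Suppose that $n_e=3$. Then no step enters the two leaves at $b_e$, and the routes of both customers go from $b_e$ to $o$ by the same assignment $(u,v)$. As $u$ is on both routes, it is located at $b_e$, and has level $2i-1$ for an end $i$ of $e$. If $v$ is not at $o$, then $(u,v)$ makes a central step. If $v$ is at $o$, the assignment leaving $v$ makes one, because $o$ has no facility of odd level. In both cases $i\in Y$.

Adding to $Y$ one end of each edge with $n_e\ge4$ therefore gives a vertex cover of size at most $z-3|E|$. Hence $\mathrm{OPT}=3|E|+\tau$. Since $|E|\le3\tau$, a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ gives a vertex cover of size at most $(1+10\varepsilon)\tau$. □
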